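\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cp}{cap}

\begin{document}

\title{Asymptotically Sharp Mirror-Graph Bounds on the Averaging Rate of Directed Signed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence of a directed signed network is commonly certified through an undirected mirror graph, or equivalently through the improved Laplacian potential function. This paper determines how much such a certificate can lose. For strongly connected signed digraphs on $n$ nodes with arbitrary weights, we compare the asymptotic exponential rate of the directed averaging protocol of Du, Meng and Wu with the smallest nonzero Laplacian eigenvalue of the mirror signed graph. As $n\to\infty$, the supremum of their ratio is $(1+o(1))n^2/(2\pi^2)$ over structurally balanced digraphs and $(1+o(1))2n^2/\pi^2$ over structurally unbalanced digraphs. Structural unbalance therefore multiplies the worst-case loss by a factor that tends to four. We also prove the bounds $n(n-1)/2$ and $n^2$ for the two classes, which hold for every $n$ and under arbitrary positive gains at the agents. Explicit examples attain both asymptotic constants.
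\end{abstract}

\section{Introduction}

The speed at which an undirected network reaches consensus is an eigenvalue of a symmetric matrix, and it can be estimated from cuts, paths and test functions. For a directed network the speed is governed by a matrix that is in general not normal. The usual remedy, due in the consensus literature to Olfati-Saber and Murray \cite{OM}, is to replace a weight balanced digraph by its undirected \emph{mirror graph}. The algebraic connectivity of the mirror graph is a lower bound on the convergence rate. The generalized algebraic connectivity plays the same role without weight balance \cite{YCCK}.

In \emph{signed networks}, some interactions are antagonistic. Altafini \cite{Alt} showed that a strongly connected signed network polarizes if it is structurally balanced and tends to zero otherwise. Du, Meng and Wu \cite{DMW} defined a mirror signed graph and an improved Laplacian potential function for every such network. They obtained two protocols for signed-average consensus, one running on the mirror graph and one on the original digraph. The same Lyapunov inequality proves the convergence of both, so it assigns the same rate to both.

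However, that inequality does not tell how far the true rate of the directed protocol can be from the certified one. Asymmetry is known to accelerate consensus \cite{HB} and Markov chains \cite{DHN}. The closest result we know is due to Mehta and Schulman \cite[Lemma 6]{MS}. Let $Q$ be an $n\times n$ doubly stochastic matrix, and let $\rho$ and $\hat\rho$ be the convergence rates of $I-Q$ and of its symmetric part. They prove
\begin{equation}\label{ms}
\frac{\rho^2}{1800(n+\ln n)^2}\le\hat\rho\le\rho ,
\end{equation}
and their examples give $\rho/\hat\rho\ge\sqrt n/2$. Further candidate examples are studied in \cite{Meh}. Since $\rho$ can be arbitrarily small, (\ref{ms}) does not bound $\rho/\hat\rho$ in terms of $n$. It also does not cover structurally unbalanced networks. The comparison in \cite{Cha} concerns a singular value of the Laplacian, which is a different quantity from the convergence rate.

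In this paper, we find the worst-case value of $\rho/\hat\rho$ for strongly connected signed digraphs, including its leading constant as $n\to\infty$. It is asymptotic to $n^2/(2\pi^2)$ under structural balance and to $2n^2/\pi^2$ under structural unbalance. No restriction is placed on the sizes of the weights or on the degrees. The two upper bounds need different arguments. In the balanced case, we bound the potential function from below by local capacities and show with determinants that almost all of them are at least $(1-o(1))\rho$. In the unbalanced case, closed walks of opposite signs can cancel, and that argument is not available. We instead bound the averaged drift of the slowest mirror mode and the skew-symmetric part of the inverse Laplacian.

Section II formulates the problem. Section III gives the graph-theoretic lemmas, and Section IV proves the rate bounds. Section V presents the extremal examples, and Section VI concludes. The lemmas are proved in the Appendix.

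\emph{Notations}: We write $[j,k]=\{j,\dots,k\}$, $\mathbf 1$ for the all-ones vector and $e_i$ for a coordinate vector. For an index set $S$, $X_S$ is a principal submatrix and $x_S$ is a subvector. The Euclidean and spectral norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. A gauge transformation is a diagonal matrix with diagonal entries $\pm1$. We denote by $r(X)$ the smallest real part of a nonzero eigenvalue of $X$. All $o(\cdot)$ and $O(\cdot)$ terms refer to a growing number of nodes and are uniform over digraphs and weights.

\section{Problem Statement}

Let $\mathcal G$ be a strongly connected signed digraph on $n\ge2$ nodes, with real weights satisfying $a_{ii}=0$ and $a_{ij}a_{ji}\ge0$. Its Laplacian $L$ has entries $L_{ii}=\sum_j|a_{ij}|$ and $L_{ij}=-a_{ij}$ for $i\ne j$. Let $\overline L$ be the Laplacian with weights $|a_{ij}|$. The digraph is \emph{structurally balanced} if $DLD=\overline L$ for some gauge transformation $D$, and \emph{structurally unbalanced} otherwise.

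Following \cite{DMW}, let $W$ be the positive diagonal matrix whose $i$th entry is the minor of $\overline L$ with row and column $i$ deleted. Put
\[
M=WL,\qquad \hat L=\tfrac12(M+M^T).
\]
The matrix $\hat L$ is the Laplacian of the \emph{mirror signed graph}. The matrix $M$ is the Laplacian with weights $b_{ij}=W_{ii}a_{ij}$. Since $\mathbf 1^TW\overline L=0$, these weights are \emph{weight balanced}:
\[
d_i:=\sum_j|b_{ij}|=\sum_j|b_{ji}|.
\]
The improved Laplacian potential function is
\[
\Phi(x)=\sum_{i,j}|b_{ij}|\big(x_i-\sgn(b_{ij})x_j\big)^2=2x^TMx .
\]
By \cite[Lemmas 3--5]{DMW}, zero is a simple eigenvalue of $M$ and $\hat L$, with eigenvector $D\mathbf 1$, under structural balance. Under structural unbalance, $\hat L$ is positive definite. In both cases all nonzero eigenvalues have positive real parts.

The two averaging protocols of \cite{DMW} have the closed loops
\[
\dot x=-Mx\qquad\text{and}\qquad \dot x=-\hat Lx .
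\]
Both converge to the signed average $n^{-1}(\mathbf 1^TDx(0))D\mathbf 1$ under structural balance, and to zero otherwise. Their asymptotic exponential rates are
\[
\rho=r(M)\qquad\text{and}\qquad\hat\rho=r(\hat L).
\]
Along either loop, $V=\|x-x(\infty)\|^2$ satisfies $\dot V=-\Phi(x)$. Hence $\hat\rho$ is also the largest number $c$ for which $\dot V\le-2cV$ always holds.

Our problem is to determine $\kappa_{\rm b}(n)$ and $\kappa_{\rm u}(n)$, the suprema of $\rho/\hat\rho$ over the structurally balanced and the structurally unbalanced digraphs $\mathcal G$ on $n$ nodes.

\begin{remark}\label{r1}
If $L$ is already weight balanced, then $W$ is a multiple of $I$. The ratio $\rho/\hat\rho$ does not change when $M$ is scaled. Thus $M$ may be taken to range over all strongly connected, weight balanced signed Laplacians, and we may normalize $\rho=1$.
\end{remark}

\section{Graph-Theoretic Analysis of Signed Networks}

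\subsection{Reduction to Nonnegative Weights}

We call a matrix an \emph{Eulerian Laplacian} if it is the Laplacian of a strongly connected, weight balanced digraph with nonnegative weights. We use the symbols $M$, $b_{ij}$, $d_i$, $\hat L$, $\Phi$ and $\rho$ for such matrices too, and denote the number of nodes by $N$. The matrix $M^+$ inverts $M$ on $\mathbf 1^\perp$ and annihilates $\mathbf 1$.

If $\mathcal G$ is structurally balanced, a gauge transformation makes $M$ Eulerian, with $N=n$. If $\mathcal G$ is structurally unbalanced, let $B_+$ and $B_-$ be the positive and negative parts of $[b_{ij}]$, and form the usual double cover
\[
\tilde M=\begin{bmatrix}\diag(d_i)-B_+&-B_-\\-B_-&\diag(d_i)-B_+\end{bmatrix}.
\]
On vectors $(x,-x)$, the matrices $\tilde M$ and $\tilde M^T$ act as $M$ and $M^T$. On vectors $(x,x)$, they act as $W\overline L$ and its transpose. The symmetric part of $\tilde M$ therefore has a one-dimensional kernel. The cover is thus connected and weight balanced, so $\tilde M$ is Eulerian, with $N=2n$.

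\subsection{Capacities and the Potential Function}

Let $M$ be Eulerian, and let $S,T$ be disjoint nonempty node sets. Their \emph{equilibrium potential} is the vector $u$ with $u=0$ on $S$, $u=1$ on $T$ and $Mu=0$ elsewhere. By the maximum principle it is unique and takes values in the unit interval. The \emph{capacity} is $\cp(S,T)=u^TMu$. The next lemma collects known facts about nonreversible Markov chains (see \cite{DS,GL,BF}).

\begin{lemma}\label{l1}
For an Eulerian Laplacian, the following hold.
\begin{enumerate}
\item The capacity is symmetric, is nondecreasing in each set, and equals $\sum_{i\in S}\sum_kb_{ik}u_k$.
\item $1/\cp(S,\{i\})=((M_{S^c})^{-1})_{ii}$, and
\[
1/\cp(\{i\},\{l\})=(e_l-e_i)^TM^+(e_l-e_i).
\]
\item For positive numbers $m_1,\dots,m_N$,
\[
\sum_{i<l}\frac{m_im_l}{\cp(\{i\},\{l\})}=\Big(\sum_im_i\Big)\sum_\lambda\frac1\lambda ,
\]
where $\lambda$ runs over the $N-1$ nonzero eigenvalues of $\diag(m_i)^{-1}M$.
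\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

Given a numbering of the nodes, define the local capacities
\[
C_j=\cp([1,j-1],[j+1,N]),\qquad 1<j<N,
\]
together with $C_1=\cp(\{1\},[2,N])$ and $C_N=\cp([1,N-1],\{N\})$. They control $\Phi$ through differences over two steps. Differences over one step would lose a factor of two.

\begin{lemma}\label{l2}
Let $M$ be Eulerian and $f_1\le\dots\le f_N$. With $f_0=f_1$ and $f_{N+1}=f_N$,
\[
\Phi(f)\ge\sum_{j=1}^NC_j(f_{j+1}-f_{j-1})^2 .
\]
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

In turn, the spectrum controls the local capacities.

\begin{lemma}\label{l3}
There is a sequence $\varepsilon_N\to0$ such that, for every Eulerian Laplacian on $N$ nodes and every numbering,
\begin{enumerate}
\item $C_j\ge j(N+1-j)\rho/(4N^2)$ for all $j$;
\item $C_j\ge(1-\varepsilon_N)\rho$ for all but at most $\varepsilon_NN$ indices $j$.
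\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\subsection{Two Resolvent Estimates}

The vector $s(M+sI)^{-1}Mf$ is, up to sign, the velocity of the trajectory $e^{-tM}f$ averaged over a time of order $1/s$. For an eigenvector of the mirror graph it obeys the following bound.

\begin{lemma}\label{l4}
Let $M$ be Eulerian, and let $\hat Lf=\mu f$ with $\mu>0$. For an integer $1\le k\le\sqrt N$, put $s=N^2\mu/k^6$ and $v=s(M+sI)^{-1}Mf$. Then
\begin{align*}
\|v\|&\le\Big(\frac1{2\sin(\pi/(2N))}+\frac{10\pi N}{k}\Big)\mu\|f\|,\\
v^TMv&\le sN^2\mu^2\|f\|^2 .
\end{align*}
\end{lemma}
\begin{proof}
See Appendix D.
\end{proof}

The last lemma concerns the signed matrix itself.

\begin{lemma}\label{l5}
If $\mathcal G$ is structurally unbalanced, then
\[
\tfrac12\big\|M^{-1}-M^{-T}\big\|\le(1+o(1))\frac{n}{\pi\rho}.
\]
\end{lemma}
\begin{proof}
See Appendix E.
\end{proof}

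\begin{remark}
The triangular truncation argument of Gohberg and Krein \cite{GK} uses only the positivity of $\hat L$, and it gives Lemma \ref{l5} with twice the constant. Our proof ends with that argument. The additional step is to show that, for a Laplacian, the few largest eigenvalues of $(M^{-1}+M^{-T})/2$ sum to at most about $n/(2\rho)$, although the trace can approach $n/\rho$.
\end{remark}

\section{Convergence Rate Results}

We begin with bounds that hold for every $n$ and allow each agent an arbitrary positive gain.

\begin{theorem}\label{t1}
Let $\mathcal G$ be strongly connected, and let $P$ be a positive diagonal matrix. Then $r(P\hat L)\le r(PM)$, and
\begin{enumerate}
\item $r(PM)\le\frac{n(n-1)}2\,r(P\hat L)$ if $\mathcal G$ is structurally balanced;
\item $r(PM)\le n^2\,r(P\hat L)$ if $\mathcal G$ is structurally unbalanced.
\end{enumerate}
\end{theorem}

\begin{proof}
If $PMx=\lambda x$ with $\lambda\ne0$, then $P^{-1}x$ is orthogonal to $\ker M^T=\ker\hat L$. Hence
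\[
\operatorname{Re}\lambda=\frac{x^*\hat Lx}{x^*P^{-1}x}\ge r(P\hat L).
\]

Next consider an Eulerian Laplacian on $N$ nodes and two nodes $i\ne l$. Let $\widehat{\cp}$ denote capacity for its symmetric part, and let $f$ be the equilibrium potential of $\{i\},\{l\}$ for that symmetric part. Number the nodes so that $f$ is nondecreasing, with $i$ first and $l$ last. By monotonicity, every $C_j$ is at least $\cp(\{i\},\{l\})$. The $N$ differences $f_{j+1}-f_{j-1}$ sum to $2$. Lemma \ref{l2} and the Cauchy--Schwarz inequality give
\begin{equation}\label{capcomp}
\widehat{\cp}(\{i\},\{l\})=\tfrac12\Phi(f)\ge\frac2N\cp(\{i\},\{l\}).
\end{equation}

1) After a gauge transformation, apply Lemma \ref{l1}.3) to $M$ and to $\hat L$ with $m_i=1/P_{ii}$. Let $\lambda$ and $\hat\lambda$ run over the nonzero eigenvalues of $PM$ and $P\hat L$. The latter are positive, so (\ref{capcomp}) yields
\[
\frac1{r(P\hat L)}\le\sum\frac1{\hat\lambda}\le\frac n2\sum\frac1\lambda\le\frac{n(n-1)}{2\,r(PM)} .
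\]

2) Apply (\ref{capcomp}) to the two copies of node $i$ in the double cover. By Lemma \ref{l1}.2), it becomes $(\hat L^{-1})_{ii}\le n(M^{-1})_{ii}$. Dividing by $P_{ii}$ and summing gives
\[
\frac1{r(P\hat L)}\le\tr(P\hat L)^{-1}\le n\tr(PM)^{-1}\le\frac{n^2}{r(PM)} .\qedhere
\]
\end{proof}

\begin{remark}
The choice $P=I$ bounds $\kappa_{\rm b}(n)$ and $\kappa_{\rm u}(n)$. The choice $P=W^{-1}$ gives $PM=L$, which is the protocol of \cite{Alt}. For nonnegative weights, $r(W^{-1}\hat L)$ is the generalized algebraic connectivity of \cite{YCCK}. That quantity thus never underestimates the consensus rate by more than a factor $n(n-1)/2$.
\end{remark}

We now determine the leading constants for the averaging protocols.

\begin{theorem}\label{t2}
For strongly connected, structurally balanced signed digraphs,
\[
\lim_{n\to\infty}\frac{\kappa_{\rm b}(n)}{n^2}=\frac1{2\pi^2}.
\]
\end{theorem}

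\begin{proof}
Example \ref{e1} gives the lower bound. For the upper bound, we may assume that $M$ is Eulerian and $\rho=1$. Let $f\perp\mathbf 1$ be a unit eigenvector of $\hat L$ for $\hat\rho$, and number the nodes so that $f$ is nondecreasing. With $f_0=f_1$ and $f_{n+1}=f_n$, put
\[
y_j=\tfrac12(f_j+f_{j+1})\ \ (0\le j\le n),\qquad\eta_j=y_j-y_{j-1}.
\]
Since $\Phi(f)=2\hat\rho$, Lemma \ref{l2} gives
\begin{equation}\label{energy}
\sum_{j=1}^nC_j\eta_j^2\le\hat\rho/2 .
\end{equation}

Let $|y|_*$ be the distance from $y\in\mathbb R^{n+1}$ to the constant vectors. Fix $c\in\mathbb R$. If $f_j\ge c$, then $|f_j-c|\le|y_j-c|$. If $f_j<c$, then $|f_j-c|\le|y_{j-1}-c|$. No index of $y$ is used twice here, because $f$ is nondecreasing. As $\|f-c\mathbf 1\|\ge1$, it follows that $|y|_*\ge1$.

Let $E$ be the exceptional set in Lemma \ref{l3}.2). Write $y=y'+y''$, where $y'$ carries the increments $\eta_j$ with $j\notin E$ and $y''$ carries those with $j\in E$. The algebraic connectivity of a path on $n+1$ nodes is $4\sin^2(\pi/(2n+2))$. Hence (\ref{energy}) gives, for large $n$,
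\[
|y'|_*\le\frac{\sqrt{\hat\rho/2}}{2\sqrt{1-\varepsilon_n}\,\sin\frac{\pi}{2n+2}}=(1+o(1))\frac n\pi\sqrt{\frac{\hat\rho}2}.
\]
A unit step between indices $j-1$ and $j$ has squared seminorm $j(n+1-j)/(n+1)$, which is at most $4nC_j$ by Lemma \ref{l3}.1). Therefore
\[
|y''|_*\le\sum_{j\in E}\eta_j\sqrt{4nC_j}\le2n\sqrt{\varepsilon_n}\sqrt{\frac{\hat\rho}2}.
\]
Adding the two bounds gives $1\le(1+o(1))(n/\pi)\sqrt{\hat\rho/2}$. Thus $\hat\rho\ge(1-o(1))2\pi^2/n^2$.
\end{proof}

\begin{remark}
For irreducible doubly stochastic matrices, Theorem \ref{t2} replaces the lower bound in (\ref{ms}) by $\hat\rho\ge(2\pi^2-o(1))\rho/n^2$. This is linear in $\rho$, and Example \ref{e1} shows that its constant is optimal in that class.
\end{remark}

\begin{theorem}\label{t3}
For strongly connected, structurally unbalanced signed digraphs,
\[
\lim_{n\to\infty}\frac{\kappa_{\rm u}(n)}{n^2}=\frac2{\pi^2}.
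\]
\end{theorem}

\begin{proof}
Example \ref{e2} gives the lower bound. For the upper bound, normalize $\rho=1$. We may assume $\hat\rho\le\pi^2/(2n^2)$, since otherwise there is nothing to prove. Let $f$ be a unit eigenvector of $\hat L$ for $\hat\rho$, and put
\[
k=\lfloor n^{1/12}\rfloor,\quad s=4n^2\hat\rho/k^6,\quad v=s(M+sI)^{-1}Mf .
\]
Lemma \ref{l4}, applied to $(f,-f)$ on the double cover, gives
\begin{equation}\label{vb}
\|v\|\le(1+o(1))\frac{2n}\pi\hat\rho,\qquad v^TMv\le4sn^2\hat\rho^2 .
\end{equation}

Let $y=M^{-1}v=f-v/s$. Since $\|v\|/s=O(k^6/n)=o(1)$, we have $\|y\|=1+o(1)$. The map $x\mapsto\sqrt{x^TMx}$ is a norm, so
\[
\sqrt{y^TMy}\le\sqrt{\hat\rho}+\frac{2n\hat\rho}{\sqrt s}=(1+k^3)\sqrt{\hat\rho}.
\]

Write $M^{-1}=R+K$ with $R$ symmetric and $K$ skew-symmetric. The matrix $R=M^{-T}\hat LM^{-1}$ is positive definite, and $\|R\|\le\tr M^{-1}\le n$. Moreover $v^TRv=y^TMy$. Consequently
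\[
\|Rv\|^2\le\|R\|\,v^TRv\le n(1+k^3)^2\hat\rho=o(1).
\]
Now Lemma \ref{l5} and (\ref{vb}) give
\begin{align*}
1-o(1)\le\|y\|&\le\|K\|\,\|v\|+o(1)\\
&\le(1+o(1))\frac n\pi\cdot\frac{2n}\pi\hat\rho+o(1).
\end{align*}
Thus $\hat\rho\ge(1-o(1))\pi^2/(2n^2)$.
\end{proof}

\begin{remark}
The mirror of a directed $n$-cycle with weights $\pm1$ has $\hat\rho=1-\cos(2\pi/n)$ if the cycle is positive, and $\hat\rho=1-\cos(\pi/n)$ if it is negative. Theorems \ref{t2} and \ref{t3} say that the mirror of any network with $\rho=1$ is asymptotically at least as well connected as the mirror of the cycle of the same balance type. The cycles themselves are not extremal, since they have $\rho=\hat\rho$.
\end{remark}

\section{Extremal Examples}

Both examples are weight balanced, so by Remark \ref{r1} it suffices to specify $M$.

\begin{example}\label{e1}
For $1\le k<n$, define the doubly stochastic matrices
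\[
U_k=I-\frac k{k+1}(e_k-e_{k+1})(e_k-e_{k+1})^T .
\]
Put $Q=(U_1U_3\cdots)(U_2U_4\cdots)$ and $M=I-Q$. We claim that $Q$ has eigenvalues $1,0,\dots,0$.

Let $Y_k=U_k\cdots U_1$. By induction, coordinate $k+1$ of $Y_kx$ is the mean of $x_1,\dots,x_{k+1}$. Suppose $x$ has sum zero and is supported on $[1,k+1]$. Then $Y_kx$ has sum zero and is supported on $[1,k]$, so it is fixed by $U_{k+1},\dots,U_{n-1}$. Hence $Y_{n-1}$ is nilpotent on $\mathbf 1^\perp$.

Now take a product of $U_1,\dots,U_{n-1}$ in any order that contains $Y_k$ as a block of consecutive factors. Every order does so for $k=1$. A cyclic shift of the factors preserves the characteristic polynomial, and we use one to bring $U_{k+1}$ to the front. The block $Y_k$ commutes with every $U_j$ with $j\ge k+2$, so it can be moved next to $U_{k+1}$ to form $Y_{k+1}$. By induction, $Q$ has the same characteristic polynomial as $Y_{n-1}$. This proves the claim.

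A doubly stochastic matrix with a simple eigenvalue $1$ is irreducible. So $M$ is Eulerian and $\rho=1$. Also, $Q_{ij}=0$ for $|i-j|>2$. Put $\theta_i=\pi(i-\frac12)/n$ and $f_i=\cos\theta_i$. Then $f\perp\mathbf 1$, $\|f\|^2=n/2$, and
\[
\Phi(f)\le\sum_i\frac{4\pi^2}{n^2}\big(\sin^2\theta_i+O(1/n)\big)=(1+o(1))\frac{2\pi^2}n .
\]
Hence $\hat\rho\le(1+o(1))2\pi^2/n^2$. A gauge transformation gives the same ratio for any prescribed bipartition of the agents.
\end{example}

\begin{remark}
Example \ref{e1} combines three earlier ideas. Two opposite lanes with rare reversals come from \cite{DHN}. Exchange weights of the form $k/(k+1)$ occur in perfect shuffling \cite{AH}. Damping inversely proportional to position is used in \cite{CC} to obtain arbitrarily fast decay in a wave equation.
\end{remark}

\begin{example}\label{e2}
Let $n\ge4$ and $m=n-3$. Take a directed triangle with weights $\beta,\beta,-\beta$, where $\beta>0$. At one of its nodes, attach a directed cycle with unit weights through $m$ further nodes. This digraph is strongly connected, weight balanced and structurally unbalanced.

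The principal submatrix of $M$ on the $m$ further nodes is bidiagonal, with $1$ on the diagonal and $-1$ next to it. The smallest eigenvalue of its symmetric part is $1-\cos(\pi/(m+1))$. Hence, for every $\beta$,
\[
\hat\rho\le1-\cos\frac\pi{n-2}.
\]

Let $\beta\to\infty$ with $n$ fixed. Three eigenvalues of $M/\beta$ tend to $2$ and $1-e^{\pm\mathrm i\pi/3}$, so three eigenvalues of $M$ have real parts tending to $+\infty$. Moreover $\beta^{-3}\det(M-zI)\to2(1-z)^m$ locally uniformly in $z$, so the other $m$ eigenvalues tend to $1$. Thus $\rho\to1$, and
\[
\kappa_{\rm u}(n)\ge\Big(1-\cos\frac\pi{n-2}\Big)^{-1}=(1+o(1))\frac{2n^2}{\pi^2}.
\]
\end{example}

\section{Conclusions}

We have determined, to leading order, the largest factor by which the mirror signed graph can underestimate the rate of the directed averaging protocol on a strongly connected signed digraph. It is $n^2/(2\pi^2)$ under structural balance and $2n^2/\pi^2$ under structural unbalance. These results concern asymptotic exponential rates, and they do not measure the length of transients. The exact suprema for finite $n$, and the best constants in Theorem \ref{t1} under arbitrary gains, are not determined here.

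\section*{Appendix}

\subsection{Proof of Lemma \ref{l1}}
\begin{proof}
1) The equilibrium potential of $T,S$ is $\mathbf 1-u$. Symmetry follows from $M\mathbf 1=M^T\mathbf 1=0$. The same identities give
\[
u^TMu=\sum_{i\in T}(Mu)_i=-\sum_{i\in S}(Mu)_i=\sum_{i\in S}\sum_kb_{ik}u_k .
\]
Enlarging $T$ does not decrease $u$, by the maximum principle. This proves monotonicity in $T$, and symmetry gives it in $S$.

2) In the first case, $M_{S^c}u_{S^c}=\cp(S,\{i\})e_i$ and $u_i=1$. In the second, $Mu=\cp(\{i\},\{l\})(e_l-e_i)$ and $u_l-u_i=1$.

3) Put $\sigma=\sum_im_i$ and $H=\diag(m_i)-mm^T/\sigma$. By 2), the left side equals $\sigma\tr(M^+H)$. The matrices $M^+H$ and $\diag(m_i)^{-1}M$ both annihilate $\mathbf 1$, and their product is $M^+M$. They therefore induce mutually inverse maps on $\mathbb R^N/\operatorname{span}\{\mathbf 1\}$. Hence $\tr(M^+H)=\sum1/\lambda$.
\end{proof}

\subsection{Proof of Lemma \ref{l2}}
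\begin{proof}
Write $b(S,T)=\sum_{i\in S,k\in T}b_{ik}$ and $\delta_j=f_{j+1}-f_j\ge0$. Put $F_j=b([1,j],[j+1,N])$. By weight balance, the weight crossing this cut in the opposite direction is also $F_j$. Note that $C_1=F_1$ and $C_N=F_{N-1}$.

For $1<j<N$, let $S=[1,j-1]$, $T=[j+1,N]$ and $H_j=b(S,T)+b(T,S)$. Expand each square in $\Phi(f)$ in the increments $\delta_j$, and discard products of nonadjacent increments. This gives
\begin{align*}
\Phi(f)\ge{}&F_1\delta_1^2+F_{N-1}\delta_{N-1}^2\\
&+\sum_{j=2}^{N-1}\big(F_{j-1}\delta_{j-1}^2+2H_j\delta_{j-1}\delta_j+F_j\delta_j^2\big).
\end{align*}
It remains to show that the $j$th summand is at least $C_j(\delta_{j-1}+\delta_j)^2$.

Put $p=b(S,\{j\})$, $p'=b(T,\{j\})$, $q=b(\{j\},T)$ and $q'=b(\{j\},S)$. Then $p+p'=q+q'=d_j$, and the equilibrium potential of $S,T$ has $u_j=q/d_j$. By Lemma \ref{l1}.1),
\[
C_j=b(S,T)+\frac{pq}{d_j}=b(T,S)+\frac{p'q'}{d_j}.
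\]
Since $F_{j-1}=b(S,T)+p$ and $F_j=b(S,T)+q$, we obtain
\[
F_{j-1}-C_j=\frac{pq'}{d_j},\qquad F_j-C_j=\frac{p'q}{d_j},
\]
and also
\[
C_j-H_j\le\frac{\min\{pq,p'q'\}}{d_j}\le\frac{\sqrt{pq'\,p'q}}{d_j}.
\]
The summand therefore exceeds $C_j(\delta_{j-1}+\delta_j)^2$ by at least $(\sqrt{pq'}\,\delta_{j-1}-\sqrt{p'q}\,\delta_j)^2/d_j\ge0$.
\end{proof}

\subsection{Proof of Lemma \ref{l3}}
\begin{proof}
Normalize $\rho=1$, and let $\lambda_2,\dots,\lambda_N$ be the nonzero eigenvalues of $M$.

1) By Lemma \ref{l1}.3), $\sum_{i<l}1/\cp(\{i\},\{l\})\le N(N-1)$. For $1<j<N$, each pair $i<j<l$ has capacity at most $C_j$. There are $(j-1)(N-j)\ge j(N+1-j)/4$ such pairs, which gives the claim. For $j\in\{1,N\}$, the $N-1$ pairs containing $j$ give $C_j\ge1/N$, which suffices.

2) We may assume that $N$ is large. Consider a node set $S$ and $s\ge0$, with $s>0$ if $S$ contains all nodes. The Neumann series shows that the entries of $(M_S+sI)^{-1}$ are nonnegative, nondecreasing in $S$ and nonincreasing in $s$. For $s>0$ write $G_s=(M+sI)^{-1}$. The matrix $sG_s$ is stochastic.

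For an arbitrary numbering, define the pivots
\[
p_k(s)=\frac{\det(M_{[k,N]}+sI)}{\det(M_{[k+1,N]}+sI)}=\frac1{((M_{[k,N]}+sI)^{-1})_{kk}} .
\]
They are nondecreasing in $s$, and $p_k(s)\ge1/(G_s)_{kk}\ge s$. By Lemma \ref{l1}.2), $p_k(0)=\cp([1,k-1],\{k\})$ for $k\ge2$. Choose
\[
s=\frac1{\ln N},\qquad q=\Big\lfloor\frac{\ln N}{\ln\ln N}\Big\rfloor,\qquad\epsilon=\frac1{\sqrt{\ln N}} .
\]

Since $G_s$ has nonnegative entries,
\[
\sum_kp_k(s)^{-q}\le\sum_k\big((G_s)_{kk}\big)^q\le\tr G_s^q\le s^{-q}+N\le2N .
\]
So at most $2Ne^{-\epsilon q}=o(N)$ indices have $p_k(s)<e^{-\epsilon}$.

The adjugate of $M$ is a multiple of $\mathbf 1\mathbf 1^T$, and its trace is $\prod_i\lambda_i$. Hence $\prod_{k\ge2}p_k(0)=N^{-1}\prod_i\lambda_i$. We also have $\prod_{k\ge1}p_k(s)=s\prod_i(\lambda_i+s)$ and $p_1(s)\ge s$. It follows that
\[
\sum_{k\ge2}\ln\frac{p_k(s)}{p_k(0)}\le\ln N+\sum_i\ln\Big|1+\frac s{\lambda_i}\Big|\le\ln N+sN .
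\]
Every term on the left is nonnegative, so at most $(\ln N+sN)/\epsilon=o(N)$ of them exceed $\epsilon$. Thus, in every numbering, all but $o(N)$ of the pivots $p_k(0)$ are at least $e^{-2\epsilon}$.

Return to the given numbering. For $1<j<N$ we have $C_j\ge\cp([1,j-1],\{j+1\})$. Interchange nodes $j$ and $j+1$ for all such $j$ of one parity. For these $j$, the last capacity is the pivot $p_j(0)$ of the new numbering. Applying the preceding conclusion to both parities proves 2).
\end{proof}

\subsection{Proof of Lemma \ref{l4}}
\begin{proof}
Number the nodes so that $f$ is nondecreasing, and scale so that $\|f\|^2=N$. Put $z=\hat Lf=\mu f$, $w=Mf$ and $\zeta=N\mu$. Then
\[
\sum_iz_i=0,\quad\sum_i|z_i|\le\zeta,\quad\Phi(f)=2\zeta,\quad s=\frac{N\zeta}{k^6}.
\]

\emph{Step 1: Currents.} Define
\[
c_{ij}=(b_{ij}+b_{ji})|f_i-f_j|,\qquad J_t=\sum_{i>t}z_i\quad(0\le t\le N),
\]
and let $c_i^-=\sum_{j<i}c_{ij}$ and $c_i^+=\sum_{j>i}c_{ij}$. Because $f$ is nondecreasing,
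\begin{equation}\label{cur}
c_i^--c_i^+=2z_i,\qquad\sum_{j\le t<i}c_{ij}=2J_t\le\zeta .
\end{equation}
In particular $J_t\ge0$. From $w_i=\sum_jb_{ij}(f_i-f_j)$ we get
\begin{equation}\label{wi}
|w_i|\le\max\{c_i^-,c_i^+\}\le\zeta .
\end{equation}

For small $\epsilon>0$, the matrix $I-\epsilon M$ is doubly stochastic. So any $N-t$ entries of $(I-\epsilon M)f$ sum to at most $\sum_{i>t}f_i$. This gives $\sum_{i>t}(Mf)_i\ge0$. The same holds for $M^Tf$, and the two sums add up to $2J_t\le\zeta$. Hence, for every interval $B$ of nodes,
\begin{equation}\label{ws}
\Big|\sum_{i\in B}w_i\Big|\le\zeta .
\end{equation}

The matrix $s(M+sI)^{-1}$ is stochastic, so $|v_i|\le\zeta$. Since $Mv=s(w-v)$,
\begin{equation}\label{ve}
0\le v^TMv=s\big(v^Tw-\|v\|^2\big)\le sN\zeta^2 .
\end{equation}
This proves the second assertion. It also shows $\|v\|^2\le v^Tw$, so it remains to bound $v^Tw$.

\emph{Step 2: Two groups of nodes share one current.} Let $B$ be an interval starting at $t+1$, and let $S$ be any node set. Let $\partial_i$ be the sum of $c_{ij}$ over the nodes $j$ on the other side of the partition $\{S,S^c\}$ from $i$. Let $\omega_+$ and $\omega_-$ be the maxima of $|w_i|$ over $B\cap S$ and over $B\setminus S$, with empty maxima equal to zero. We claim that
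\begin{equation}\label{share}
\omega_++\omega_-\le2\min_{i\in B}J_i+\sum_{i\in B}\big(4|z_i|+\partial_i\big).
\end{equation}

Let $E_l(S)$ be the sum of $c_{ij}$ over $i,j\in S$ with $j\le l<i$. The increment $E_i(S)-E_{i-1}(S)$ is zero for $i\notin S$. For $i\in S$ it is at most $c_i^+-c_i^-+\partial_i\le2|z_i|+\partial_i$. For $i\in S$, (\ref{cur}) and (\ref{wi}) also give
\[
|w_i|\le c_i^-+2|z_i|\le E_{i-1}(S)+\partial_i+2|z_i| .
\]
Therefore $\omega_+\le E_t(S)+\sum_{i\in B\cap S}(2|z_i|+\partial_i)$. The same holds for $\omega_-$ with $S^c$ in place of $S$. Finally, $E_t(S)+E_t(S^c)\le2J_t$, and $J_t\le J_i+\sum_{l\in B}|z_l|$ for $i\in B$. This proves (\ref{share}).

\emph{Step 3: One block.} Suppose $|B|\le k$, let $\bar v$ be the mean of $v$ on $B$, and put
\[
X_B=\sum_{i\in B}\sum_jc_{ij}|v_i-v_j| .
\]
Take $S=\{i:v_i>\theta\}$ with $\bar v\le\theta\le\bar v+\zeta/k$. A uniformly random $\theta$ separates $i$ from $j$ with probability at most $k|v_i-v_j|/\zeta$. We can thus fix $\theta$ so that $\sum_{i\in B}\partial_i\le kX_B/\zeta$.

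Let $\Sigma=\frac12\sum_{i\in B}|v_i-\bar v|$. Then $\Sigma\le\frac12\sqrt{|B|}\,\|v_B\|\le k\zeta/2$. On $B$, the positive parts of $v_i-\theta$ sum to at most $\Sigma$, and the negative parts to at most $\Sigma+\zeta$. Using $|\theta|\le2\zeta$, (\ref{wi}), (\ref{ws}) and (\ref{share}), we obtain
\begin{align*}
\sum_{i\in B}v_iw_i&=\theta\sum_{i\in B}w_i+\sum_{i\in B}(v_i-\theta)w_i\\
&\le3\zeta^2+(\omega_++\omega_-)\Sigma\\
&\le3\zeta^2+\|J_B\|\,\|v_B\|+2k\zeta\sum_{i\in B}|z_i|+\frac{k^2}2X_B .
\end{align*}

\emph{Step 4: Summation.} Partition the nodes into at most $2N/k$ intervals of size at most $k$. By the Cauchy--Schwarz inequality and (\ref{ve}),
\[
\sum_BX_B\le2\sqrt{\Phi(f)\Phi(v)}\le4N\zeta^2/k^3 .
\]
Summing Step 3 over the intervals and using $k\le N/k$ gives
\[
\|v\|^2\le v^Tw\le\|J\|\,\|v\|+10N\zeta^2/k .
\]
We have $J_0=J_N=0$ and $J_{i-1}-J_i=z_i$. The discrete Wirtinger inequality gives
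\[
\|J\|\le a:=\frac{\mu\sqrt N}{2\sin(\pi/(2N))}.
\]
Note that $a\ge\zeta\sqrt N/\pi$. Solving the quadratic inequality,
\[
\|v\|\le a+\frac{10N\zeta^2}{ka}\le a+\frac{10\pi\zeta\sqrt N}k ,
\]
which is the first assertion.
\end{proof}

\subsection{Proof of Lemma \ref{l5}}
\begin{proof}
Normalize $\rho=1$, and let $n$ be large. Let $\overline M$ be the Eulerian Laplacian with weights $|b_{ij}|$. Write $G_s=(M+sI)^{-1}$ for $s\ge0$ and $\overline G_s=(\overline M+sI)^{-1}$ for $s>0$, with diagonal entries $g_j(s)$ and $\bar g_j(s)$. We have
\begin{equation}\label{res}
\tfrac12(G_s+G_s^T)=G_s^T\hat LG_s+sG_s^TG_s .
\end{equation}
Hence $g_j(s)>0$. The eigenvalues of $M$ give $\tr G_s\le n$. The Neumann series shows that $g_j(s)\le\bar g_j(s)$ and that $\bar g_j$ is nonincreasing.

\emph{Step 1: A Frobenius norm bound.} We show that some $s$ with $n^{-1/2}\le s\le n^{-1/4}$ satisfies
\begin{equation}\label{fro}
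s\|G_s\|_F^2\le n/2+o(n).
\end{equation}

Fix $j$ and $s>0$. Put $h=G_se_j/g_j(s)$, and let $h^2$ be its entrywise square. For every $i$,
\[
2h_i(Mh)_i-(\overline Mh^2)_i=\sum_l|b_{il}|\big(h_i-\sgn(b_{il})h_l\big)^2\ge0 .
\]
For $i\ne j$ we have $(Mh)_i=-sh_i$, so $((\overline M+2sI)h^2)_i\le0$. As $h_j=1$, the maximum principle gives $h^2\le\overline G_{2s}e_j/\bar g_j(2s)$. Each column of $\overline G_{2s}$ sums to $1/(2s)$. Therefore
\[
s\|G_se_j\|^2\le\frac{g_j(s)^2}{2\bar g_j(2s)} .
\]
By (\ref{res}), we also have $s\|G_se_j\|^2\le g_j(s)$.

For $a,b>0$ one has $\min\{a,a^2/(2b)\}\le a/2+\max\{a-b,0\}$. Let $g_j^*(s)=\sup_{t\ge s}g_j(t)$, and note that $g_j^*(2s)\le\bar g_j(2s)$. The two preceding bounds then give
\begin{equation}\label{tel}
s\|G_s\|_F^2\le\frac n2+\sum_j\big(g_j^*(s)-g_j^*(2s)\big).
\end{equation}

Next we show $g_j^*(0)\le2g_j(0)$. Expanding a Schur complement in a Neumann series gives
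\[
\frac1{g_j(t)}=t+d_j-\sum_\gamma\sgn(\gamma)\,\nu_t(\gamma).
\]
Here $\gamma$ runs over the walks from $j$ to $j$ that avoid $j$ in between, and $\sgn(\gamma)$ is the product of the signs along $\gamma$. The weight $\nu_t(\gamma)$ is the product of the $|b_{il}|$ along $\gamma$, divided by the product of $d_i+t$ over its interior visits. We have $0\le\nu_t\le\nu_0$. Also $\sum_\gamma\nu_0(\gamma)=d_j$, because the corresponding Schur complement of the singular matrix $\overline M$ vanishes. Let $\Omega$ be the total $\nu_0$-weight of the negative walks. Then $1/g_j(0)=2\Omega$ and $1/g_j(t)\ge\Omega$, as required.

The sums in (\ref{tel}) telescope as $s$ runs over powers of two, with total at most $2\tr G_0\le2n$. The number of powers of two between $n^{-1/2}$ and $n^{-1/4}$ is of order $\ln n$. One of them therefore satisfies (\ref{fro}). Fix this $s$.

\emph{Step 2: Splitting the symmetric part.} Write $G_0=R+K$ with $R$ symmetric and $K$ skew-symmetric. By (\ref{res}), $R$ is positive definite, and $\tr R\le n$. Put
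\[
H=G_s^T\hat LG_s=(MG_s)^TR\,(MG_s).
\]
Since $\|(M+sI)x\|^2\ge\|Mx\|^2+s^2\|x\|^2$, we have $\|MG_s\|\le1$ and $\|G_s\|\le1/s$. So the $i$th largest eigenvalue of $H$ is at most that of $R$. By (\ref{res}), it is also at most $1/s$.

Let $\ell=\lceil n^{1/4}\rceil$. Split $R=R_1+R_2$ spectrally, with $R_1$ carrying the $\ell$ largest eigenvalues. Then $\tr R_2\ge\tr H-\ell/s$. Each eigenvalue $\lambda$ of $M$ satisfies $|\lambda^{-1}-(\lambda+s)^{-1}|\le s$. Using (\ref{res}) and (\ref{fro}), we get
\begin{align*}
\tr R_1&\le\tr(G_0-G_s)+s\|G_s\|_F^2+\ell/s\\
&\le sn+n/2+o(n)+\ell/s=n/2+o(n).
\end{align*}
Moreover $\|R_2\|_F^2\le\|R_2\|\tr R\le n^2/\ell$, so $\|R_2\|_F=o(n)$.

\emph{Step 3: Triangular truncation.} Choose an orthonormal basis of $\mathbb C^n$ in which $G_0$ is upper triangular. In this basis, define $\mathcal T(X)_{jk}=\sgn(k-j)X_{jk}$. Then $K$ agrees with $\mathcal T(R)$ off the diagonal, and its diagonal entries have modulus at most $1$.

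For any vector $u$ we have $\|\mathcal T(uu^*)\|\le\frac2\pi\|u\|^2$. To see this, scale and conjugate by a diagonal unitary matrix, so that $\|u\|=1$ and $u\ge0$. Then $\mathcal T(uu^*)$, without its zero rows and columns, is a compression of the integral operator with kernel $\sgn(y-x)$ on $L^2(0,1)$. The compression is to the normalized indicators of consecutive intervals of lengths $u_j^2$. That operator has the orthonormal eigenbasis $e^{\mathrm i\pi(2m+1)x}$, $m\in\mathbb Z$, with eigenvalues of modulus $2/(\pi|2m+1|)$. Its norm is thus $2/\pi$.

Apply this bound to the spectral decomposition of $R_1$, and use $\|\mathcal T(R_2)\|\le\|R_2\|_F$. We conclude that
\[
\|K\|\le\frac2\pi\tr R_1+\|R_2\|_F+1\le\frac n\pi+o(n).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{OM} R. Olfati-Saber and R. M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 9, 2004.

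\bibitem{YCCK} W. Yu, G. Chen, M. Cao, and J. Kurths, ``Second-order consensus for multiagent systems with directed topologies and nonlinear dynamics,'' \emph{IEEE Trans. Syst., Man, Cybern. B}, vol. 40, no. 3, 2010.

\bibitem{Alt} C. Altafini, ``Consensus problems on networks with antagonistic interactions,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 4, 2013.

\bibitem{DMW} M. Du, D. Meng, and Z.-G. Wu, ``Distributed averaging problems over directed signed networks,'' arXiv:1908.06250.

\bibitem{HB} H. Hao and P. Barooah, ``Improving convergence rate of distributed consensus through asymmetric weights,'' arXiv:1203.2717.

\bibitem{DHN} P. Diaconis, S. Holmes, and R. M. Neal, ``Analysis of a nonreversible Markov chain sampler,'' \emph{Ann. Appl. Probab.}, vol. 10, no. 3, 2000.

\bibitem{MS} J. C. Mehta and L. J. Schulman, ``Edge expansion and spectral gap of nonnegative matrices,'' arXiv:1909.12497.

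\bibitem{Meh} J. C. Mehta, ``Combinatorial and algebraic properties of nonnegative matrices,'' Ph.D. dissertation, California Institute of Technology, 2022.

\bibitem{Cha} S. Chatterjee, ``Spectral gap of nonreversible Markov chains,'' arXiv:2310.10876.

\bibitem{DS} P. G. Doyle and J. Steiner, ``Commuting time geometry of ergodic Markov chains,'' arXiv:1107.2612.

\bibitem{GL} A. Gaudilli\`ere and C. Landim, ``A Dirichlet principle for non reversible Markov chains and some recurrence theorems,'' \emph{Probab. Theory Related Fields}, vol. 158, 2014.

\bibitem{BF} M. Bal\'azs and \'A. Folly, ``Electric network for non-reversible Markov chains,'' arXiv:1405.7660.

\bibitem{GK} I. C. Gohberg and M. G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}. Providence, RI: Amer. Math. Soc., 1970.

\bibitem{AH} O. Angel and A. E. Holroyd, ``Perfect shuffling by lazy swaps,'' \emph{Electron. Commun. Probab.}, vol. 23, 2018.

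\bibitem{CC} C. Castro and S. J. Cox, ``Achieving arbitrarily large decay in the damped wave equation,'' \emph{SIAM J. Control Optim.}, vol. 39, no. 6, 2001.

\end{thebibliography}

\end{document}
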